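\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\orc}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\Ks}{\widetilde{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Nearly Tight Approximation Ratios for Private Euclidean Mean Estimation with a Linear Optimization Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
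We study $(\eps,\delta)$-differentially private estimation of the mean of $n$ points from a compact domain $K\subseteq\R^d$ that can be accessed only through linear optimization. We measure the root mean squared Euclidean error on the worst dataset from $K$, and compare it to that of the best private mechanism for $K$, with no limit on computation. For $1/n\le\eps\le1$ and $0<\delta\le\eps/(100d)$, we determine the best approximation ratio achievable with a number of oracle calls polynomial in $d$, $1/\eps$, and $\log(1/\delta)$. Here and below, ratios are stated up to factors polynomial in $\log(1/\delta)$. The ratio is not monotone in the size of the dataset: as $\eps n$ grows, it rises to $d^{1/5}$, falls to $d^{1/8}$, and then settles at $d^{1/6}$. The lower bound is unconditional, and the upper bound is achieved by an efficient mechanism that stays private even if the oracle is wrong. Bias is essential for these guarantees: with the same access to $K$, unbiased mechanisms lose a factor of $\sqrt d$ on some domains.

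When $K$ has $N$ points, we achieve the ratio $(\log N)^{1/4}$, and $(\log N)^{1/6}$ if $\eps n\ge d$. The first bound matches the guarantee of a mechanism of Nikolov whose running time is polynomial in $N$. Our number of oracle calls and arithmetic operations does not depend on $N$.
\end{abstract}

\section{Introduction}

Much of algorithmic convex geometry deals with sets that are too large to write down. A basic lesson of the subject is that the ability to maximize linear functions over a convex body goes a long way: it allows us to test membership, to minimize convex functions~\cite{GLS88}, and to sample and estimate volume~\cite{DFK91}, all approximately and in polynomial time. One task it does not allow is maximizing a convex quadratic function. Even the diameter of a body in $\R^d$ cannot be approximated within a factor $o(\sqrt{d/\log d})$ with polynomially many queries~\cite{BGK01}.

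In this paper we ask on which side of this divide private mean estimation lies. A dataset is a sequence $X=(x_1,\ldots,x_n)$ of points in a compact domain $K\subseteq\R^d$, and two datasets are neighboring if they differ in one point. We want to approximate $\mu(X):=\frac1n\sum_i x_i$ under $(\eps,\delta)$-differential privacy~\cite{DR14}. This problem includes answering any workload of $d$ statistical queries, where $K$ is the set of answer vectors of individual records. The error of a mechanism $\mech$, and the optimal error, are
\[
\err(\mech,K):=\sup_{X\in K^n}\bigl(\E\|\mech(X)-\mu(X)\|_2^2\bigr)^{1/2},
\qquad
\opt(K):=\inf_{\mech}\err(\mech,K),
\]
where the infimum is over all $(\eps,\delta)$-differentially private mechanisms on $K^n$, efficient or not. We compare $\opt(K)$ with what is possible in the following model.

\begin{definition}
A linear oracle for $K$ is a measurable map $\orc:\R^d\to K$ such that $\ip{\theta}{\orc(\theta)}=\max_{x\in K}\ip{\theta}{x}$ for all $\theta$. An oracle mechanism receives $\eps$, $\delta$, and a dataset $X\in K^n$, and may call a linear oracle for $K$ adaptively. It is private if, for every $K$ and every linear oracle for $K$, it is $(\eps,\delta)$-differentially private on $K^n$.
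\end{definition}

The queries may depend on the data, and the computation between them is not restricted. Unless we say otherwise, we assume that
\begin{equation}\label{eq:standing}
\frac1n\le\eps\le1,\quad 0<\delta\le\frac{\eps}{100d},
\qquad\text{and write}\qquad
m:=\lfloor\eps n\rfloor,\quad L:=\ln(1/\delta).
\end{equation}

Our starting point is the work of Nikolov and Tang~\cite{NT24} on Gaussian noise mechanisms for general domains. Let $\Gamma_2(K)$ be the infimum of $\sqrt{\tr(AA^T)}$ over matrices $A$ such that $K$ lies in a translate of the ellipsoid $AB_2^d$. They show that Gaussian noise with a suitable covariance gives
\begin{equation}\label{eq:NT}
\opt(K)\lesssim \frac{\sqrt L\ \Gamma_2(K)}{\eps n},
\end{equation}
and that, for small $\eps$ and $\delta$, no unbiased mechanism does much better. For $m\ge d$, Gaussian noise is optimal up to logarithmic factors among all mechanisms~\cite{NTZ13}. Nikolov and Tang also show how to find an ellipsoid essentially within a factor $\alpha$ of $\Gamma_2(K)$, given an oracle that maximizes $\|B(x+v)\|_2$ over $x\in K$ within a factor $\alpha$, for any matrix $B$ and vector $v$. Good quadratic oracles of this kind are known for special families of domains~\cite{BLN21}. A linear oracle gives $\alpha=\sqrt d$, by maximizing and minimizing each coordinate of $Bx$, and the hardness of the diameter shows that it cannot give much more.

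A private mechanism, however, does not have to compute an ellipsoid that contains $K$. It only has to hide the points in its input, and it can see these points. This leads to two questions.
\begin{enumerate}
\item Is quadratic maximization needed for nearly optimal private mean estimation, or only for one way of achieving it?
\item If linear optimization is not enough, how close to $\opt(K)$ can it take us?
\end{enumerate}
We answer both, up to factors polynomial in $L$. The answer is given by the following function.

\begin{definition}
For positive integers $m$ and $d$, let
\[
r(m,d):=
\begin{cases}
m & \text{if } m\le d^{1/5},\\
(d/m)^{1/4} & \text{if } d^{1/5}\le m\le d^{1/2},\\
m^{1/4} & \text{if } d^{1/2}\le m\le d^{2/3},\\
d^{1/6} & \text{if } m\ge d^{2/3}.
\end{cases}
\]
\end{definition}

Let us call an oracle mechanism \emph{efficient} if it makes $\mathrm{poly}(d,1/\eps,L)$ oracle calls and $\mathrm{poly}(n,d,L)$ other operations. We count real arithmetic, elementary functions, eigendecompositions, and drawing uniform or Gaussian random variables as operations. Our upper bound is proved in Section~\ref{sect:ub}.

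\begin{theorem}\label{thm:ub}
Assume \eqref{eq:standing}. There is an efficient private oracle mechanism $\mech$ such that, for every compact $K\subseteq\R^d$ and every linear oracle for $K$,
\[
\err(\mech,K)\lesssim L^4\, r(m,d)\,\opt(K).
\]
The mechanism is $(\eps,\delta)$-differentially private even if the oracle returns wrong answers.
\end{theorem}

The next theorem, proved in Section~\ref{sect:lb}, shows that all four parts of $r(m,d)$ are necessary.

\begin{theorem}\label{thm:lb}
Assume \eqref{eq:standing}, and let $\mech$ be a private oracle mechanism that makes at most $T\ge1$ oracle calls. There is a symmetric convex body $K\subseteq\R^d$, with a linear oracle, such that
\[
\err(\mech,K)\gtrsim\frac{r(m,d)}{\sqrt{L\ln(2dT)}}\,\opt(K).
\]
\end{theorem}

For an efficient mechanism $\ln(2dT)\lesssim L$, so the two theorems are within a factor $O(L^5)$ of each other. The best ratio is, therefore, about $d^{1/5}$ in the worst case over $n$, and about $d^{1/6}$ for large datasets. The hard bodies lie between two known balls whose radii are polynomially related. A weak membership or separation oracle for them can thus be simulated with polynomially many calls to a linear oracle~\cite{GLS88}, and does not help. This contrasts with pure differential privacy, where mechanisms that are nearly optimal for large datasets are built from sampling from convex bodies~\cite{HT10,BDKT12}.

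The ratio $r(m,d)$ is much smaller than the factor $\sqrt d$ lost in approximating quadratic maximization. Our next result shows that this saving requires bias. Following~\cite{NT24}, we call $\mech$ unbiased if $\E[\mech(X)]=\mu(X)$ for every $X\in K^n$.

\begin{theorem}\label{thm:unbiased}
Assume \eqref{eq:standing}, and let $\mech$ be a private oracle mechanism that makes at most $T\ge1$ oracle calls and is unbiased for every domain and oracle. There is a symmetric convex body $K\subseteq\R^d$, with a linear oracle, such that
\[
\err(\mech,K)\gtrsim\sqrt{\frac{d}{\ln(2dT)}}\cdot\frac{\Gamma_2(K)}{\eps n}.
\]
\end{theorem}

For large datasets, being unbiased costs only logarithmic factors when computation is free. Theorems~\ref{thm:ub} and~\ref{thm:unbiased} show that, with a linear oracle, it changes the approximation ratio from about $d^{1/6}$ to about $d^{1/2}$.

In query release, $K$ is usually a finite set whose size $N$ is exponential in the number of attributes of a record, and $\log N$ can be much smaller than $d$. For this setting, Nikolov~\cite{Nik15}, improving on~\cite{NTZ13}, achieved the ratio $O((\log n)(L\log N)^{1/4})$ in time polynomial in $N$. We recover this dependence on $N$ from a linear oracle alone.

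\begin{theorem}\label{thm:finite}
Assume \eqref{eq:standing}. There is an efficient private oracle mechanism $\mech$ such that, for every $K\subseteq\R^d$ with $N\ge2$ points and every linear oracle for $K$,
\[
\err(\mech,K)\lesssim L^6(\log N)^{1/4}\opt(K).
\]
If $m\ge d$, the exponent $1/4$ can be replaced by $1/6$.
\end{theorem}

For example, suppose that each person holds at most $b$ out of $u$ items, and we want to release $d$ given linear functions of the item counts. Linear optimization over this domain amounts to sorting, whereas quadratic maximization contains the densest $b$-subgraph problem. Theorem~\ref{thm:finite} gives a polynomial time mechanism with ratio $O(L^6(b\log 2u)^{1/4})$ for every such workload, and $O(L^6(b\log 2u)^{1/6})$ when $m\ge d$. The theorem applies in the same way when a record is a matching, a spanning tree, or a path in a directed acyclic graph.

Linear oracles have a long history in private query release. They suffice to implement the projection mechanism~\cite{NTZ13,DNT15}, and they underlie the oracle-efficient mechanisms of~\cite{GGH14,NRW19,VTB20}. The guarantees of these oracle-efficient mechanisms are in terms of parameters such as the size or the Gaussian width of the domain, rather than $\opt(K)$. On the side of lower bounds, cryptographic hardness results are known for queries given by circuits~\cite{DNR09,Ull13}, a model in which the mechanism is not given a way to optimize over the domain. Closest to our lower bound is the recent work of Gaucher, Linder, Smith, Ullman, and Zakynthinou~\cite{GLSUZ26}, who show that not knowing the covariance of Gaussian data can increase the error of private mean estimation by a polynomial factor. As in their proof, we use that a mechanism cannot concentrate its noise in a direction it has not seen. In our setting the direction must, in addition, stay hidden from an oracle queried by someone who holds all the other data points.

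Our results are only for Euclidean error, and we do not know the right ratio for the other $\ell_p$ norms treated in~\cite{NT24}. We also do not claim that the exponent $1/4$ in Theorem~\ref{thm:finite} is optimal.

\paragraph{Techniques.} For each of $O(\log d)$ scales $\sigma$, our mechanism fits an ellipsoid to the data, drops the points far outside it, and releases the sum of the rest with Gaussian noise shaped like the ellipsoid. The ellipsoid itself is never released. Noise with a secret data-dependent covariance was used before in~\cite{BGSUZ21,KMV22,BHS23,KDH23}, together with a private test that the data is well behaved. We need an ellipsoid that is stable on every dataset. We get one from a regularized variant of Tyler's estimator~\cite{Tyl87}, by combining the geodesic convexity of such estimators~\cite{Wie12,DT16} with the usual stability argument for strongly convex minimization~\cite{CMS11}.

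The main observation is that the error of each release consists of noise of size about $\sigma$ in every direction, plus an element of a multiple of $\conv(K\cup-K)$. This second part includes both the dropped points and the noise along the long axes of the ellipsoid, and the multiple shrinks like $1/\sigma^2$. We can therefore correct each release using the next coarser one, by a projection that needs only the linear oracle. Projections at several scales were used in~\cite{BBNS19}, where the scales come from explicit nets of $K$.

For the lower bound, we place a few vertices so that each is close to the convex hull of the others and the origin, and we add a ball. A linear function then exposes a vertex only if it correlates with a direction that the other vertices do not reveal. An accurate estimate of the sum must correlate with one of these directions, and this contradicts privacy, as in fingerprinting arguments~\cite{BUV14}.

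\paragraph{Notation.} From now on $\|\cdot\|$ is the Euclidean norm and $B_2^d$ is its unit ball. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms, and $\preceq$ is the positive semidefinite order. We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. For a compact set $K$, we define
\[
h_K(\theta):=\max_{x\in K}\ip{\theta}{x},\qquad
\rad(K):=\max_{x\in K}\|x\|,\qquad
w(K):=\E\, h_K(g),\qquad
\Ks:=\conv(K\cup-K),
\]
where $g\sim N(0,I)$. One oracle call gives a point of $K$ that does not depend on the data, so we translate the domain and assume that $0\in K$. Then $w(\Ks)\le2w(K)$. We also use that, if $Z$ and $Z'$ are centered Gaussian vectors with covariance matrices $A\preceq A'$, then $\E f(Z)\le\E f(Z')$ for every convex $f$.

\section{Lower Bounds on the Optimal Error}

In this section we bound $\opt(K)$ from below by two geometric quantities. These are the only facts about $\opt(K)$ that our upper bounds use.

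\subsection{Preliminaries on Differential Privacy}

Random variables $\xi$ and $\xi'$ are \emph{$(\eps,\delta)$-close} if $\Pr[\xi\in A]\le e^\eps\Pr[\xi'\in A]+\delta$ for every measurable $A$, and the same holds with $\xi$ and $\xi'$ exchanged. A mechanism is $(\eps,\delta)$-differentially private if its outputs on neighboring datasets are $(\eps,\delta)$-close. Closeness is preserved by post-processing and by taking mixtures, and privacy parameters add up under adaptive composition~\cite{DR14}.

\begin{lemma}\label{lm:moment}
If $\xi,\xi'\ge0$ are $(1,\delta')$-close, then $\E\xi\le e\,\E\xi'+\sqrt{\delta'\,\E\xi^2}$.
\end{lemma}
\begin{proof}
For $B>0$, integrating tail probabilities over $[0,B]$ gives $\E\min\{\xi,B\}\le e\,\E\xi'+\delta'B$. Moreover, $\xi\le\min\{\xi,B\}+\xi^2/(4B)$. Now optimize over $B$.
\end{proof}

All our lower bounds use the following standard reduction to $\eps=1$. Let $q:=\lfloor1/\eps\rfloor$. Given $y_1,\ldots,y_k\in K$ with $k\le m$, let $X\in K^n$ consist of $q$ copies of each $y_i$, followed by zeros, and define $V(y_1,\ldots,y_k):=\frac nq\mech(X)$.

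\begin{lemma}\label{lm:group}
Let $\mech$ be $(\eps,\delta)$-differentially private on $K^n$. Then $V(y_1,\ldots,y_k)$ estimates $\sum_i y_i$ with root mean squared error at most $4m\err(\mech,K)$. Its values on two sequences that differ in one entry are $(1,\delta')$-close, where $\delta':=0.03/d$.
\end{lemma}
\begin{proof}
The first claim holds because $n/q\le2\eps n\le4m$. For the second, apply the privacy guarantee $q$ times, and note that $q\eps\le1$ and $\delta\sum_{j<q}e^{j\eps}\le e\delta/\eps\le\delta'$.
\end{proof}

\subsection{Two Geometric Lower Bounds}

\begin{definition}
For a compact set $K\subseteq\R^d$, let
\[
S_m(K):=\sup\Bigl\{\Bigl(\sum_{i=1}^k\dist\bigl(y_i,\spn\{y_1,\ldots,y_{i-1}\}\bigr)^2\Bigr)^{1/2}: k\le m,\ y_1,\ldots,y_k\in K\Bigr\}.
\]
\end{definition}

Note that $\rad(K)\le S_m(K)\le\sqrt d\,\rad(K)$, and that $S_m$ does not increase if we pass to a subset or apply an orthogonal projection. The next lemma is a version of the reconstruction lower bounds in~\cite{MN12,NTZ13}.

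\begin{lemma}\label{lm:S}
If $0\in K$, then $S_m(K)\lesssim m\opt(K)$.
\end{lemma}
\begin{proof}
Fix a private $\mech$ and points $y_1,\ldots,y_k$, which we may assume are linearly independent. Let $a_1,\ldots,a_k$ be their Gram--Schmidt orthonormalization, so that $\rho_i:=\ip{a_i}{y_i}$ are the distances in the definition. For $z\in\{0,1\}^k$, let $\Delta_z:=V(z_1y_1,\ldots,z_ky_k)-\sum_jz_jy_j$ and $\beta_{i,z}^2:=\E\ip{a_i}{\Delta_z}^2$.

Suppose that $z$ and $z'$ differ only in that $z_i=1$ and $z_i'=0$. Then $|\rho_i+\ip{a_i}{\Delta_z}|$ and $|\ip{a_i}{\Delta_{z'}}|$ are $(1,\delta')$-close, and Lemma~\ref{lm:moment} gives
\[
\rho_i-\beta_{i,z}\le e\beta_{i,z'}+0.2(\rho_i+\beta_{i,z}).
\]
Thus $\rho_i^2\lesssim\beta_{i,z}^2+\beta_{i,z'}^2$. Averaging over a uniformly random $z$ and summing over $i$, we get $\sum_i\rho_i^2\lesssim\E\|\Delta_z\|^2\le(4m\err(\mech,K))^2$.
\end{proof}

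Lower bounds in terms of Gaussian width were studied by Kattis and Nikolov~\cite{KN17}. The form we need has a short proof by a tracing argument in the style of~\cite{DSSUV15,CWZ21}.

\begin{lemma}\label{lm:w}
If $0\in K$, then $w(K)\lesssim(m+\sqrt d)\opt(K)$.
\end{lemma}
\begin{proof}
Fix a private $\mech$, and let $\alpha:=4m\err(\mech,K)$. Let $\theta,g_1,\ldots,g_m$ be independent standard Gaussian vectors, let $y_i:=\orc(\theta+g_i)$ for a linear oracle $\orc$, and let $V:=V(y_1,\ldots,y_m)$. Since $\theta$ and $g_i$ play symmetric roles, $\E\ip{y_i}{\theta}=\frac12\E h_K(\theta+g_i)=w(K)/\sqrt2$. The vector $\theta-\sum_ig_i$ is uncorrelated with every $\theta+g_j$, and so is independent of $V$. Therefore,
\begin{equation}\label{eq:trace}
\sum_{i=1}^m\E\ip{V}{g_i}=\E\ip{V}{\theta}\ge\frac{m\,w(K)}{\sqrt2}-\alpha\sqrt d.
\end{equation}
Fix $i$, let $s':=\sum_{j\ne i}y_j$, and define $V'$ like $V$, but with $y_i$ replaced by $0$. The variables $\xi:=|\ip{V-s'}{g_i}|$ and $\xi':=|\ip{V'-s'}{g_i}|$ are $(1,\delta')$-close. Since $g_i$ is independent of $(V',s')$, we have $\E\ip{V}{g_i}\le\E\xi$ and $\E\xi'\le\alpha$. Conditioning on the Gaussian vectors gives $\E\xi^2\le d(\alpha+\rad(K))^2$, and $\rad(K)\lesssim\alpha$ by Lemma~\ref{lm:S}. Lemma~\ref{lm:moment} now gives $\E\ip{V}{g_i}\lesssim\alpha$. By \eqref{eq:trace}, $m\,w(K)\lesssim(m+\sqrt d)\alpha$.
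\end{proof}

\section{Gaussian Noise with a Data-Dependent Covariance}\label{sect:gauss}

In this section we describe what our mechanism releases at a single scale. No oracle is used. Here and in Section~\ref{sect:general} we only assume that
\begin{equation}\label{eq:weak}
0<\eps\le1,\qquad 0<\delta\le\frac1{100d},\qquad m\text{ is a positive integer with }\eps n\le2m.
\end{equation}
For a small enough absolute constant $c\in(0,1/4]$, we set
\[
\eps_0:=\frac{\eps}{2L},\qquad\delta_0:=\frac{\delta}{2L},\qquad\tau:=\frac{c\,\eps}{L^2},\qquad\kappa:=\frac{35L}{\tau}.
\]
Throughout the section, all data points have norm at most $R$, and the scale $\sigma$ satisfies $R/(4\sqrt d)\le\sigma\le R$.

\subsection{The Covariance Matrix}

We equip the positive definite matrices with the distance $D(A,B):=\|\log(A^{-1/2}BA^{-1/2})\|_F$. The geodesics through $\Sigma$ are the curves $\Sigma_t=\Sigma^{1/2}e^{tH}\Sigma^{1/2}$ for symmetric $H$, and have speed $\|H\|_F$. This space is complete and has nonpositive curvature. In particular, $\frac12D(\Sigma,I)^2=\frac12\|\log\Sigma\|_F^2$ is $1$-strongly convex along every unit speed geodesic~\cite[Chapter 6]{Bha07}.

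For each data point $x_i\ne0$, define
\[
a_i(\Sigma):=\ln\frac{x_i^T\Sigma^{-1}x_i}{\sigma^2},\qquad
u_i(\Sigma):=\frac{\Sigma^{-1/2}x_i}{\|\Sigma^{-1/2}x_i\|}.
\]
Points equal to $0$ are left out of all sums. Along a geodesic, with $u_i=u_i(\Sigma)$, we have
\begin{equation}\label{eq:lse}
a_i(\Sigma_t)=a_i(\Sigma)+\ln\bigl(u_i^Te^{-tH}u_i\bigr).
\end{equation}
The last term is the logarithm of the moment generating function of a random variable bounded by $\|H\|_{op}$. It is convex in $t$, and its first two derivatives are bounded in absolute value by $\|H\|_{op}$ and $\|H\|_{op}^2$.

Let $\phi$ be the convex function that vanishes on $(-\infty,0]$ and has $\phi'(a)=\min\{a,1\}$ for $a\ge0$. Each $\phi(a_i(\cdot))$ is then convex along geodesics and $1$-Lipschitz with respect to $D$. It follows that
\[
F_X(\Sigma):=\frac12\|\log\Sigma\|_F^2+\tau\sum_i\phi(a_i(\Sigma))
\]
is $1$-strongly convex along unit speed geodesics, and has a unique minimizer.

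\begin{definition}\label{defn:release}
Let $\Sigma$ minimize $F_X$. Let $\chi(a)$ equal $1$ for $a\le1$, $2-a$ for $1\le a\le2$, and $0$ for $a\ge2$. The release of $X$ at scale $\sigma$ is
\[
Y:=\bar s+\kappa\sigma\,\Sigma^{1/2}g,
\qquad\text{where }\ \bar s:=\sum_i\chi(a_i(\Sigma))\,x_i\ \text{ and }\ g\sim N(0,I).
\]
\end{definition}

Below, $a_i$ and $u_i$ are evaluated at the minimizer $\Sigma$. We write $p_i:=\phi'(a_i)\in[0,1]$ and $W:=\tau\sum_ip_i$. Note that $p_i>0$ only if $a_i>0$, that $1-\chi(a_i)\le p_i$, and that
\begin{equation}\label{eq:ux}
\sigma\,\Sigma^{1/2}u_i=e^{-a_i/2}x_i.
\end{equation}

\begin{lemma}\label{lm:kkt}
The minimizer satisfies
\begin{equation}\label{eq:kkt}
\log\Sigma=\tau\sum_ip_i\,u_iu_i^T.
\end{equation}
Moreover, $\tr\log\Sigma=W$, $I\preceq\Sigma\preceq d(R/\sigma)^2I$, and $\|\log\Sigma\|_{op}\le2L$.
\end{lemma}
\begin{proof}
By \eqref{eq:lse}, the derivative of $F_X(\Sigma_t)$ at $t=0$ is $\tr(H\log\Sigma)-\tau\sum_ip_iu_i^THu_i$. It vanishes for every $H$, which proves \eqref{eq:kkt}. Hence $\tr\log\Sigma=W$ and $\Sigma\succeq I$. Let $\lambda$ be the largest eigenvalue of $\Sigma$. By \eqref{eq:ux} and \eqref{eq:kkt},
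\[
\lambda\ln\lambda\le\tr(\Sigma\log\Sigma)=\tau\sum_ip_ie^{-a_i}\frac{\|x_i\|^2}{\sigma^2}\le\frac{R^2}{\sigma^2}W\le\frac{R^2}{\sigma^2}\,d\ln\lambda.
\]
So $\lambda\le d(R/\sigma)^2\le16d^2$, and $\ln(16d^2)\le2L$.
\end{proof}

\subsection{Privacy}

We first show that both parameters of the Gaussian in Definition~\ref{defn:release} are stable.

\begin{lemma}\label{lm:stable}
Let $\Sigma,\bar s$ and $\Sigma',\bar s'$ be computed from neighboring datasets $X$ and $X'$. Then $D(\Sigma,\Sigma')\le2\tau$ and $\|\Sigma^{-1/2}(\bar s-\bar s')\|\le70L\sigma$.
\end{lemma}
\begin{proof}
Let $D:=D(\Sigma,\Sigma')$. By strong convexity, $F_X(\Sigma')-F_X(\Sigma)$ and $F_{X'}(\Sigma)-F_{X'}(\Sigma')$ are both at least $D^2/2$. Their sum is at most $2\tau D$, because $F_X-F_{X'}$ is $2\tau$-Lipschitz. So $D\le2\tau$.

Write $\Sigma'=\Sigma^{1/2}e^H\Sigma^{1/2}$ with $\|H\|_F\le2\tau\le\frac12$. For a point $x_i$ shared by the two datasets, let $a_i':=a_i(\Sigma')$. By \eqref{eq:lse}, $|a_i'-a_i|\le\frac12$. Jensen's inequality and $\ln(1+t)\le t$ also give
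\[
-u_i^THu_i\le a_i'-a_i\le u_i^T(e^{-H}-I)u_i.
\]
Since $|e^{-t}-1|\le2|t|$ for $|t|\le1$, this implies $|a_i'-a_i|\le2\|Hu_i\|$. If $\chi(a_i)\ne\chi(a_i')$, then $\frac12\le a_i\le\frac52$, so $p_i\ge\frac12$ and $e^{a_i/2}\le3.5$. For any unit vector $\theta$, the shared points therefore contribute to $\sigma^{-1}\ip{\theta}{\Sigma^{-1/2}(\bar s-\bar s')}$ at most
\[
14\sum_ip_i\|Hu_i\|\,|\ip{u_i}{\theta}|
\le\frac{14}{\tau}\sqrt{\tr(H^2\log\Sigma)}\sqrt{\theta^T(\log\Sigma)\theta}
\le\frac{28L}{\tau}\|H\|_F\le56L.
\]
Here we used the Cauchy--Schwarz inequality and Lemma~\ref{lm:kkt}. Since $\chi$ vanishes on $[2,\infty)$, the two points that are not shared contribute at most $e$ and $e^{5/4}$. The total is at most $56L+7\le70L$.
\end{proof}

The next lemma follows by a standard comparison of Gaussians, as in~\cite{BGSUZ21,KMV22}.

\begin{lemma}\label{lm:private}
The release at scale $\sigma$ is $(\eps_0,\delta_0)$-differentially private on $(RB_2^d)^n$.
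\end{lemma}
\begin{proof}
By Lemma~\ref{lm:stable}, an affine change of variables turns the output distributions on two neighboring datasets into $N(0,I)$ and $N(b,e^H)$, where $\|H\|_F\le2\tau$ and $\|b\|\le70L/\kappa=2\tau$. With $A:=e^{-H}-I$, the logarithm of the ratio of their densities at $g$ is
\[
\tfrac12(g^TAg-\tr A)-b^Te^{-H}g+\tfrac12b^Te^{-H}b+\tfrac12\tr(A+H).
\]
The last two terms are $O(\tau^2)$, and $\|A\|_F\le4\tau$. For $g\sim N(0,I)$, the Hanson--Wright inequality~\cite[Theorem 6.2.1]{Ver18} and the Gaussian tail bound show that the first two terms are $O(\tau\ln(1/\delta_0))=O(\tau L)$, except with probability $\delta_0$. For small enough $c$, the total is at most $\eps_0$. The same argument applies with the datasets exchanged.
\end{proof}

\subsection{The Structure of the Error}

Next we relate the total weight $W$ of the points outside the ellipsoid to the quantity in Lemma~\ref{lm:S}. We write $S_m(X)$ for $S_m(\{x_1,\ldots,x_n\})$.

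\begin{lemma}\label{lm:W}
We have $W\le8L\,S_m(X)^2/\sigma^2$.
\end{lemma}
\begin{proof}
Let $k:=\lceil W/(4L)\rceil$. Since $W\le\tau n\le m$, we have $k\le m$. We select $k$ indices one at a time. Suppose that $j<k$ have been selected, and let $Q$ be the orthogonal projection onto the span of their vectors $u_i$. By Lemma~\ref{lm:kkt},
\[
\tau\sum_ip_i\|Qu_i\|^2=\tr(Q\log\Sigma)\le2Lj<W/2.
\]
So there is an $i$ with $p_i>0$ such that $u_i$ is at distance at least $1/\sqrt2$ from this span, and we select it. By \eqref{eq:ux}, and since $\Sigma\succeq I$ and $a_i>0$, the point $x_i$ is at distance at least $\sigma/\sqrt2$ from the span of the points selected before it. Hence $S_m(X)^2\ge k\sigma^2/2$.
\end{proof}

The following lemma is the key to our upper bounds. The release can be far from the true sum, but most of its error lies in a multiple of $\Ks$.

\begin{lemma}\label{lm:structure}
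Let $X\in K^n$ have sum $s:=\sum_ix_i$, and let $\gamma\ge\max\{R,S_m(X)\}$. The release at scale $\sigma$ can be written as $Y=s+v+\xi+z$, where
\begin{enumerate}
\item $v\in t\Ks$ with probability $1$, for $t:=32\kappa L\gamma^2/\sigma^2$;
\item $\xi$ is a centered Gaussian vector with covariance at most $e\kappa^2\sigma^2I$;
\item $\E\|z\|^2\le(\delta\kappa R)^2$.
\end{enumerate}
If $\sigma=R$, then $v=z=0$.
\end{lemma}
\begin{proof}
Let $\overline W:=8L\gamma^2/\sigma^2$, so that $\overline W\ge\max\{W,8L\}$ and $t=4\kappa\overline W$. Let $P$ be the projection onto the span of the eigenvectors of $\Sigma$ with eigenvalue at least $e$. Its rank is at most $\tr\log\Sigma=W$. We split the noise into $\xi:=\kappa\sigma\Sigma^{1/2}(I-P)g$, which satisfies the second property, and $Z:=\kappa\sigma\Sigma^{1/2}Pg$.

Let $h$ be the vector in the range of $P$ with $(\log\Sigma)h=Pg$. By \eqref{eq:ux} and \eqref{eq:kkt},
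\[
Z=\kappa\tau\sum_ip_i\ip{u_i}{h}\,e^{-a_i/2}x_i.
\]
The absolute values of the coefficients of the $x_i$ add up to at most
\[
\kappa\tau\sum_ip_i|\ip{u_i}{h}|\le\kappa\sqrt W\sqrt{h^T(\log\Sigma)h}\le\kappa\sqrt W\,\|Pg\|.
\]
On the event $G$ that $\|Pg\|\le3\overline W^{1/2}$, we thus have $Z\in3\kappa\overline W\Ks$. Moreover, $\bar s-s\in\kappa\overline W\Ks$, because $\sum_i(1-\chi(a_i))\le W/\tau\le\kappa\overline W$. So $v:=\bar s-s+Z\mathbf 1_G$ satisfies the first property.

Let $z:=Z(1-\mathbf 1_G)$. By Gaussian concentration, $G$ fails with probability at most $e^{-2\overline W}\le\delta^{16}$. By Lemma~\ref{lm:kkt}, $\|Z\|^2\le\kappa^2dR^2\|g\|^2$. The Cauchy--Schwarz inequality gives $\E\|z\|^2\le2d^2\delta^8\kappa^2R^2\le(\delta\kappa R)^2$.

Finally, if $\sigma=R$, then all $a_i(I)\le0$ and $F_X(I)=0$. So $\Sigma=I$, $P=0$, and $\bar s=s$.
\end{proof}

\section{Upper Bounds}\label{sect:ub}

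\subsection{A Mechanism for General Domains}\label{sect:general}

Let $\Pi_t$ be the Euclidean projection onto $t\Ks$. As for any closed convex set, both $\Pi_t$ and $y\mapsto y-\Pi_t(y)$ are $1$-Lipschitz. We also need the inequality behind the projection mechanism~\cite{NTZ13}.

\begin{lemma}\label{lm:proj}
For any $\theta\in t\Ks$ and $\xi\in\R^d$, we have $\|\Pi_t(\theta+\xi)-\theta\|^2\le2t\,h_{\Ks}(\xi)$.
\end{lemma}
\begin{proof}
The point $y:=\Pi_t(\theta+\xi)$ satisfies $\ip{\theta+\xi-y}{\theta-y}\le0$. So $\|y-\theta\|^2\le\ip{\xi}{y-\theta}$, and $y-\theta\in2t\Ks$.
\end{proof}

Let $J_*:=\lceil\log_2(2\sqrt d)\rceil$. Our mechanism has four steps, of which only the third calls the oracle. The first is a standard private histogram of scales, as in~\cite{KV18}.

\begin{enumerate}
\item \emph{Choose a radius.} Let $b:=1+\ln(1/\delta_0)/\eps_0$. For each integer $j$, count the points with $2^{j-1}<\|x_i\|\le2^j$, and add to the count independent noise with density proportional to $e^{-\eps_0|t|}$ on $[-b,b]$. If no noisy count exceeds $b$, output $0$. Otherwise let $R:=2^j$ for the largest $j$ whose noisy count exceeds $b$. Empty bins never qualify, so they need not be examined. Replace all points of norm more than $R$ by $0$, and let $s$ be the sum of the resulting dataset.

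\item \emph{Release.} For $j=0,\ldots,J_*$, let $Y_j$ be the release of this dataset at scale $\sigma_j:=2^{-j}R$.

\item \emph{Form candidates.} For every $\gamma\in\{R,2R,\ldots,2^{J_*}R\}$ and $J\in\{0,\ldots,J_*\}$, do the following. Let $t_0:=0$, and $t_j:=32\kappa L\gamma^2/\sigma_j^2$ for $j\ge1$. Starting from $\hat s_J:=Y_J$, compute
\begin{equation}\label{eq:recursion}
\hat s_j:=\hat s_{j+1}+\Pi_{2t_{j+1}}(Y_j-\hat s_{j+1}),\qquad j=J-1,\ldots,0,
\end{equation}
and make $\hat s_0$ a candidate. If $n\le2d/\eps$, form another candidate in the same way, starting from $\hat s_J:=\Pi_{n+t_J}(Y_J)$. The vector $0$ is also a candidate.

\item \emph{Select.} Pick a candidate $\hat s$ with probability proportional to $\exp(-\eps_0\|\hat s-s\|/(4R))$, and output $\hat s/n$.
\end{enumerate}

\begin{theorem}\label{thm:core}
Assume \eqref{eq:weak}. The mechanism $\mech$ above is $(\eps,\delta)$-differentially private, whatever the oracle returns. Suppose that the oracle is a linear oracle for a compact set $K\ni0$, and let $S:=S_m(K)$ and $w:=w(K)$. Then $\err(\mech,K)\lesssim L^4B/(\eps n)$ for each of the following values of $B$:
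\begin{enumerate}
\item[(a)] $B=mS$;
\item[(b)] $B=(\sqrt k\,Sw)^{1/2}+S\sqrt{d/k}$, for any real $k\in[1,d]$;
\item[(c)] $B=(\sqrt m\,Sw)^{1/2}+S$, if $m\le d$.
\end{enumerate}
These guarantees can be achieved with $\mathrm{poly}(d,1/\eps,L)$ oracle calls and $\mathrm{poly}(n,d,1/\eps,L)$ operations.
\end{theorem}
\begin{proof}
We start with privacy. The noise in step 1 falls in $[b-1,b]$ with probability at most $e^{-\eps_0(b-1)}=\delta_0$, so it is $(\eps_0,\delta_0)$-close to its shift by $1$. Changing a point changes at most two counts, so step 1 is $(2\eps_0,2\delta_0)$-private. Given $R$, each release is $(\eps_0,\delta_0)$-private by Lemma~\ref{lm:private}. Step 3 is post-processing. Step 4 is the exponential mechanism~\cite{MT07} for a score of sensitivity $2R$, and is $(\eps_0,0)$-private. Since $J_*+4\le2L$, privacy follows by composition.

For the error, write $\|Z\|_{L^2}:=(\E\|Z\|^2)^{1/2}$. Since $\kappa\lesssim L^3/\eps$, it is enough to show that the sum of the dataset is estimated with error $O(\kappa\sqrt LB)$ in this norm. Note that $B\ge S\ge\rad(K)$ in all three cases.

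A bin with more than $2b$ points always qualifies in step 1. Summing a geometric series, the points discarded in that step have total norm at most $8b\rad(K)\lesssim\kappa S$. This also covers the case when no bin qualifies. From now on we condition on $R$, which satisfies $R\le2\rad(K)\le2S$, and let $X$ denote the dataset after step 1. If there are $M$ candidates, then the one selected in step 4 is worse than the best by more than $4R(\ln M+t)/\eps_0$ with probability at most $e^{-t}$. As $M\lesssim L^2$, selection adds $O(\kappa S)$ to the error. It remains to find one good candidate.

For (a), the candidate $0$ has error at most $n\rad(K)\le2mS/\eps$.

For (b), take the least $\gamma$ in step 3 with $\gamma\ge S_m(X)$. It exists because $S_m(X)\le\sqrt dR$, and it satisfies $\gamma\le2S$. Take the least $J$ with $\sigma_J\le S/\sqrt k$, which exists because $\sigma_{J_*}\le S/\sqrt d$. By Lemma~\ref{lm:structure}, we can write
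\[
Y_j=s_j+\xi_j+z_j,\qquad\text{where } s_j\in s+t_j\Ks.
\]
In particular, $s_0=s$ and $s_j-s_{j+1}\in2t_{j+1}\Ks$. We show that $\hat s_j$ stays close to $s_j$. The right hand side of \eqref{eq:recursion} is $1$-Lipschitz in $\hat s_{j+1}$ and in $Y_j$. Replacing them by $s_{j+1}$ and $s_j+\xi_j$, and using Lemma~\ref{lm:proj} with $\theta=s_j-s_{j+1}$, we get
\begin{equation}\label{eq:step}
\|\hat s_j-s_j\|\le\|\hat s_{j+1}-s_{j+1}\|+\|z_j\|+\bigl(4t_{j+1}h_{\Ks}(\xi_j)\bigr)^{1/2}.
\end{equation}
Since $\E h_{\Ks}(\xi_j)\lesssim\kappa\sigma_jw$, the last term has $L^2$ norm $O(\kappa S\sqrt{Lw/\sigma_j})$. These bounds grow geometrically with $j$, and $\sigma_j>S/\sqrt k$ for $j<J$. The terms $\|z_j\|_{L^2}$ add up to at most $(J_*+1)\delta\kappa R\lesssim\kappa S$. Summing \eqref{eq:step} over $j<J$ gives
\begin{equation}\label{eq:chain}
\|\hat s_0-s\|_{L^2}\lesssim\|\hat s_J-s_J\|_{L^2}+\kappa S+\kappa\sqrt L\,(\sqrt k\,Sw)^{1/2}.
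\end{equation}
If $\hat s_J=Y_J$, the first term is $\|\xi_J+z_J\|_{L^2}\lesssim\kappa\sigma_J\sqrt d+\kappa S\lesssim\kappa S\sqrt{d/k}$. This proves (b).

For (c), we make the same choices with $k=m$. Since $n\le2m/\eps\le2d/\eps$, we may start from $\hat s_J=\Pi_{n+t_J}(Y_J)$. We have $s_J\in(n+t_J)\Ks$, so Lemma~\ref{lm:proj} gives
\[
\|\hat s_J-s_J\|_{L^2}\lesssim\kappa S+\bigl((n+t_J)\kappa\sigma_Jw\bigr)^{1/2}.
\]
Now $n\sigma_J\lesssim\kappa\sqrt mS$. Also $t_J\sigma_J\lesssim\kappa L\sqrt mS$, because either $J=0$ and $t_J=0$, or $\sigma_J>S/(2\sqrt m)$. Together with \eqref{eq:chain}, this proves (c).

The implementation is described in Appendix~\ref{app:comp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Let $\alpha:=m\opt(K)$. By Lemmas~\ref{lm:S} and~\ref{lm:w}, $S\lesssim\alpha$ and $w\lesssim(1+\sqrt d/m)\alpha$. It is enough to get $B\lesssim r(m,d)\alpha$ in Theorem~\ref{thm:core}. If $m\le d^{1/5}$, we use (a). If $d^{1/5}\le m\le d^{2/3}$, then (c) gives $B\lesssim(\sqrt m+\sqrt{d/m})^{1/2}\alpha\lesssim r(m,d)\alpha$. If $m\ge d^{2/3}$, then $w\lesssim\alpha$, and (b) with $k=d^{2/3}$ gives $B\lesssim d^{1/6}\alpha$.
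\end{proof}

\subsection{Finite Domains}

When $K$ is finite, we first split $\R^d$ into subspaces on which $K$ has small Gaussian width. This step does not look at the data. Let $K\ni0$ have $N\ge2$ points, and write $\ell:=\log_2N$ and $S:=S_m(K)$.

\begin{lemma}\label{lm:split}
Given a subspace $E\subseteq\R^d$ of dimension $d'\ge1$, we can compute, with $\mathrm{poly}(d)$ oracle calls and operations, a random orthogonal projection $P$ onto a subspace of $E$ of dimension at least $d'/3$, such that
\[
\E\,w(PK)\lesssim S\sqrt{\ell/\min\{m,d'\}}.
\]
\end{lemma}
\begin{proof}
Let $P_E$ be the orthogonal projection onto $E$. We minimize the convex function $f(A):=\E h_K(Ag)$ over symmetric matrices with $0\preceq A\preceq P_E$ and $\tr A\ge d'/2$.

To bound the minimum, let $k:=\min\{m,\lceil d'/2\rceil\}$, and choose $k$ points of $P_EK$ in turn, each as far as possible from the span of the previous ones. The distances do not increase, so the last is at most $S/\sqrt k$. Let $A$ project onto the orthogonal complement, within $E$, of the first $k-1$ points. Then $A$ is feasible and $\rad(AK)\le S/\sqrt k$. The usual bound on the maximum of $N$ Gaussians gives $f(A)\lesssim S\sqrt{\ell/k}$.

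Stochastic subgradient descent finds a random feasible $A$ for which $\E f(A)$ exceeds the minimum by at most $\rad(K)/\sqrt d\le S/\sqrt{d'}$; see Appendix~\ref{app:comp}. Let $P$ project onto the span of the eigenvectors of this $A$ with eigenvalue at least $1/4$. Its rank $j$ satisfies $d'/2\le j+(d'-j)/4$, so $j\ge d'/3$. Since $P\preceq16A^2$, we have $w(PK)\le4f(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Start with $E=\R^d$, apply Lemma~\ref{lm:split}, replace $E$ by the orthogonal complement of the range of $P$ in $E$, and repeat. This stops after at most $n_*:=\lceil1+\log_{3/2}d\rceil\lesssim L$ rounds, and the projections found add up to the identity. For each round, we run the mechanism of Theorem~\ref{thm:core} in the space $E$, on the points $Px_i$, with the oracle $\theta\mapsto P\orc(P\theta)$ for $PK$, and with parameters $(\eps/n_*,\delta/n_*)$. We apply $P$ to its output, and add up the results. This is private by composition. Condition \eqref{eq:weak} holds in each round with the original $m$, and $S_m(PK)\le S$.

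Consider a round with $\dim E=d'$, and condition on the earlier rounds. If $d'>m$, then (c) and Lemma~\ref{lm:split} give
\[
\E B^2\lesssim\sqrt m\,S\cdot S\sqrt{\ell/m}+S^2\lesssim\ell^{1/2}S^2.
\]
If $\ell^{1/3}\le d'\le m$, then (b) with $k=d'/\ell^{1/3}$ gives
\[
\E B^2\lesssim\sqrt k\,S\cdot S\sqrt{\ell/d'}+S^2d'/k\lesssim\ell^{1/3}S^2.
\]
If $d'<\ell^{1/3}$, then (b) with $k=1$, and the bound $w(PK)\le\sqrt{d'}S$, give $B^2\lesssim\ell^{1/3}S^2$.

The mean squared error of a round is $O(L^{10}\,\E B^2/(\eps n)^2)$, and the errors of different rounds are orthogonal. The total error is thus $O(L^6\ell^{1/4}S/(\eps n))$. If $m\ge d$, the first case does not occur, and $\ell^{1/4}$ becomes $\ell^{1/6}$. Lemma~\ref{lm:S} completes the proof.
\end{proof}

\section{Lower Bounds for Oracle Mechanisms}\label{sect:lb}

In this section we assume \eqref{eq:standing}, and write $\Lambda:=\ln(2dT)$. As in lower bounds for approximating the diameter~\cite{BGK01}, we hide a random direction from the oracle. We use that a uniformly random unit vector $v$ in a subspace of dimension $d'$ satisfies, for any fixed $\theta\ne0$ and $u>0$,
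\begin{equation}\label{eq:cap}
\Pr\bigl[|\ip{\theta}{v}|\ge u\|\theta\|\bigr]\le2e^{-d'u^2/2},
\qquad
\E\ip{\theta}{v}^2\le\|\theta\|^2/d'.
\end{equation}

\subsection{Lower Bound for General Mechanisms}

We may assume that $d\ge8$, since otherwise $r(m,d)\lesssim1$ and Theorem~\ref{thm:lb} is trivial. Let $k:=\min\{m,\lfloor d^{2/3}\rfloor\}$ and $t:=r(m,d)$. Checking the four cases in the definition of $r$ shows that
\begin{equation}\label{eq:params}
1\le t\le k,\qquad t^2k\le d,\qquad t^2\min\{1,m/\sqrt d\}\lesssim\sqrt k.
\end{equation}
Let $\eta:=t/\sqrt k$ and $\nu:=16t^2\sqrt{\Lambda/d}$. For an orthogonal matrix $U$, and the standard basis $e_1,\ldots,e_d$, define
\[
y_i:=U(e_i+\eta e_{k+1})\quad(1\le i\le k),
\qquad
K_U:=\conv\bigl(\{\pm y_1,\ldots,\pm y_k\}\cup\nu B_2^d\bigr).
\]
On a query $\theta\ne0$, the oracle $\orc_U$ returns the first maximizer of $\ip{\theta}{\cdot}$ in the list $\nu\theta/\|\theta\|$, $y_1$, $-y_1,\ldots,y_k$, $-y_k$. On $\theta=0$ it returns $0$.

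A mechanism that knows $U$ can achieve small error.

\begin{lemma}\label{lm:easy}
For every $U$, we have $\opt(K_U)\lesssim\sqrt{L\Lambda k}/m$.
\end{lemma}
\begin{proof}
Write each data point as a point of $K':=\conv\{\pm y_1,\ldots,\pm y_k\}$ plus a point of $\nu B_2^d$, and estimate the two means separately, with half of the privacy budget for each. The set $K'$ lies in an ellipsoid with $k$ semi-axes of length $\sqrt2$ and one of length $\sqrt2\eta\le\sqrt{2k}$. So $\Gamma_2(K')\le2\sqrt k$, and \eqref{eq:NT} gives error $O(\sqrt{Lk}/m)$ for the first mean. For the second, we can output $0$, or use \eqref{eq:NT} with $\Gamma_2(\nu B_2^d)\le\nu\sqrt d$. The better choice has error $O(\sqrt L\,\nu\min\{m,\sqrt d\}/m)$, which is $O(\sqrt{L\Lambda k}/m)$ by \eqref{eq:params}.
\end{proof}

Now let $U$ be uniformly random. Since $\|y_i\|^2=1+\eta^2$ and $\ip{y_i}{y_j}=\eta^2$ for $i\ne j$, projecting $y_i$ onto the span of the other vertices gives
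\begin{equation}\label{eq:residual}
y_i=a\sum_{j\ne i}y_j+\rho\,v_i,
\qquad a:=\frac{\eta^2}{1+(k-1)\eta^2},\qquad\rho:=\sqrt{1+a}.
\end{equation}
Conditionally on $(y_j)_{j\ne i}$, the vector $v_i$ is a uniformly random unit vector in their orthogonal complement, which has dimension at least $d/2$. We have $a\le1$ (if $k=1$, then $\eta=1$), and so $1\le\rho\le\sqrt2$.

Let $\orc_{U,i}$ be defined like $\orc_U$, but with $\pm y_i$ removed from the list. It is a linear oracle for a smaller body, and it depends only on $(y_j)_{j\ne i}$. The next lemma says that holding all the other vertices does not help in finding $y_i$.

\begin{lemma}\label{lm:hidden}
Run $\mech$ twice, with the same random choices, on a dataset determined by $(y_j)_{j\ne i}$, once with $\orc_U$ and once with $\orc_{U,i}$. The outputs differ with probability at most $d^{-8}$.
\end{lemma}
\begin{proof}
Let $h(\theta):=\max\{\nu\|\theta\|,\max_{j\ne i}|\ip{\theta}{y_j}|\}$. The coefficients in \eqref{eq:residual} satisfy
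\[
1-(k-1)a=\frac1{1+(k-1)\eta^2}\ge\frac1{2t^2},
\]
and, therefore,
\[
|\ip{\theta}{y_i}|\le h(\theta)-\frac{\nu\|\theta\|}{2t^2}+\sqrt2\,|\ip{\theta}{v_i}|.
\]
So the two oracles agree on $\theta\ne0$ unless $|\ip{\theta}{v_i}|\ge\sqrt{32\Lambda/d}\,\|\theta\|$. Conditionally on $(y_j)_{j\ne i}$, the queries of the run with $\orc_{U,i}$ are independent of $v_i$. By \eqref{eq:cap}, the oracles agree on all of them, except with probability $2Te^{-8\Lambda}\le d^{-8}$. When they do, the two runs are identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $s:=\sum_iy_i$. Then $\|s\|^2=k(1+t^2)$, which lies between $kt^2$ and $2d$. We show that $4m\err(\mech,K_U)>\|s\|/100$ for some $U$. Together with Lemma~\ref{lm:easy}, this proves the theorem. Suppose that there is no such $U$.

Let $V_0:=V(y_1,\ldots,y_k)$ be as in Lemma~\ref{lm:group}, computed with the oracle $\orc_U$. Define $V_i$ in the same way, with $y_i$ replaced by $0$ in the dataset, and define $V_i'$ like $V_i$, but with the oracle $\orc_{U,i}$. We project all these vectors onto the ball of radius $\|s\|$. This ball does not depend on $U$, and contains $s$ and every $s-y_i$, so the projection does not increase any error.

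Since $\ip{v_i}{y_j}$ equals $\rho$ for $i=j$ and $0$ otherwise, the vectors $\sum_iv_i/\rho$ and $ks/\|s\|^2$ both have inner product $1$ with every $y_j$. Both lie in the span of the $y_j$, so they are equal. Taking expectations over $U$ and the mechanism, we get
\[
\frac1k\sum_{i=1}^k\E\ip{v_i}{V_0}=\rho\,\frac{\E\ip{s}{V_0}}{\|s\|^2}\ge0.99.
\]
Fix an $i$ with $\E|\ip{v_i}{V_0}|\ge0.99$.

By Lemma~\ref{lm:hidden}, $\E\|V_i'-(s-y_i)\|^2\le(10^{-4}+4d^{-8})\|s\|^2$. The vector $s-y_i$ is orthogonal to $v_i$, and $V_i'$ is conditionally independent of $v_i$ given $(y_j)_{j\ne i}$. By \eqref{eq:cap},
\[
\E\ip{v_i}{V_i'}^2\le\frac2d\,(10^{-4}+4d^{-8})\cdot2d\le(0.025)^2.
\]
Using Lemma~\ref{lm:hidden} again, $\E|\ip{v_i}{V_i}|\le0.025+d^{-8}\sqrt{2d}\le0.03$. For each $U$, the vectors $V_0$ and $V_i$ are $(1,\delta')$-close, and hence so are $|\ip{v_i}{V_0}|$ and $|\ip{v_i}{V_i}|$ for a random $U$. Lemma~\ref{lm:moment} gives
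\[
\E|\ip{v_i}{V_0}|\le0.03e+\sqrt{2d\delta'}<\tfrac12,
\]
a contradiction.
\end{proof}

\subsection{Lower Bound for Unbiased Mechanisms}

Nikolov and Tang~\cite{NT24} show that the noise of an unbiased mechanism on one dataset has to reflect the width of the whole domain, unless the error on a neighboring dataset is large. For this reason, a single hidden direction suffices against unbiased mechanisms.

\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
Let $\rho:=\frac14\sqrt{d/\Lambda}$, and, for a unit vector $v$, let $K_v:=\conv(B_2^d\cup\{\pm\rho v\})$. This body lies in $(I+\rho^2vv^T)^{1/2}B_2^d$, so $\Gamma_2(K_v)\lesssim\sqrt d$. Its oracle returns $\theta/\|\theta\|$ whenever this is a maximizer, and $0$ on $\theta=0$. Let $\alpha:=4m\sup_v\err(\mech,K_v)$, which we may assume is finite. It is enough to show that $\alpha\gtrsim\rho\sqrt d$.

Let $v$ be uniformly random. In the notation of Lemma~\ref{lm:group}, let $V_1:=V(\rho v)$ and $V_0:=V(0)$. Define $V_0'$ like $V_0$, with the same random choices, but with the oracle of $B_2^d$. Then $V_0'$ is independent of $v$. As in Lemma~\ref{lm:hidden}, \eqref{eq:cap} shows that $V_0\ne V_0'$ with probability at most $2Te^{-d/(2\rho^2)}\le d^{-8}$.

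Let $\pi$ be the projection onto the ball of radius $d\alpha$. Since $\E\|V_0\|^2\le\alpha^2$, we have $\E\|V_0-\pi(V_0)\|\le\alpha/d$ and $\E\|\pi(V_0')\|^2\le\alpha^2+d^{-8}(d\alpha)^2\le2\alpha^2$. Therefore,
\[
\E|\ip{v}{V_0}|\le\frac\alpha d+d^{-8}\cdot d\alpha+\E|\ip{v}{\pi(V_0')}|\le\frac{4\alpha}{\sqrt d}.
\]
Because $\mech$ is unbiased, $\E\ip{v}{V_1}=\rho$. Lemmas~\ref{lm:moment} and~\ref{lm:group} now give
\[
\rho\le\E|\ip{v}{V_1}|\le\frac{4e\alpha}{\sqrt d}+\frac{0.2}{\sqrt d}(\rho+\alpha).
\]
Rearranging, we get $\alpha\gtrsim\rho\sqrt d$.
\end{proof}

\appendix

\section{Computational Efficiency}\label{app:comp}

Our mechanisms solve three kinds of convex problems. We show here that each can be solved to sufficient accuracy within the stated bounds.

\paragraph{Projections.} Two calls to a linear oracle for $K$ give a linear oracle for $t\Ks$. After $M$ steps, the Frank--Wolfe algorithm minimizes $\frac12\|x-y\|^2$ over $x\in t\Ks$ up to an additive $2(2t\rad(K))^2/(M+2)$~\cite{Jag13}. By strong convexity, $M=\lceil16t^2\rceil$ steps give a point within distance $\rad(K)\le S$ of $\Pi_t(y)$. All values of $t$ in step 3 are bounded by $\mathrm{poly}(d,1/\eps,L)$. Using these points in place of exact projections adds $S$ to the right hand side of \eqref{eq:step} and to the error of $\hat s_J$. The total is at most $(J_*+1)S\lesssim\kappa S$, and privacy is not affected.

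\paragraph{The covariance matrix.} We use Riemannian gradient descent~\cite{ZS16}. Starting from $I$, we repeat
\[
\Sigma\leftarrow\Sigma^{1/2}e^{-G/(6n)}\Sigma^{1/2},
\qquad
G:=\log\Sigma-\tau\sum_i\phi'(a_i(\Sigma))\,u_i(\Sigma)u_i(\Sigma)^T.
\]
We have $F_X(I)\le\tau n\ln(16d)\le n$. So the set where $F_X\le F_X(I)$ is within distance $2n$ of $I$, and $\|G\|_F\le3n$ on this set. In particular, a step from it has length at most $1$. The sectional curvature of our space is at least $-1$. By Hessian comparison, the second derivative of $\frac12D(\cdot,I)^2$ along a unit speed geodesic is at most $1+D(\cdot,I)$. By \eqref{eq:lse}, the derivative of each $\phi(a_i(\cdot))$ is $2$-Lipschitz along such a geodesic. Hence the derivative of $F_X$ is $6n$-Lipschitz along each step, and the step decreases $F_X$ by at least $\|G\|_F^2/(12n)$. Strong convexity gives $\|G\|_F^2\ge2(F_X(\Sigma)-\min F_X)$, so the gap to the minimum shrinks by a factor $1-1/(6n)$ in each step. After $O(n\log(nd/\tau))$ steps, we have a matrix $\hat\Sigma$ within distance $\beta:=\tau/(nd)$ of the minimizer $\Sigma$.

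Suppose that we use $\hat\Sigma$ in Definition~\ref{defn:release}. Each $\chi(a_i)$ changes by at most $\beta$, and only if $a_i\le5/2$. So $\Sigma^{-1/2}\bar s$ changes by at most $4n\beta\sigma$. Lemma~\ref{lm:stable} then holds for the computed quantities with both bounds doubled, and the proof of Lemma~\ref{lm:private} goes through for small enough $c$. For accuracy, write $\hat\Sigma=\Sigma^{1/2}e^H\Sigma^{1/2}$, and represent the computed noise as $\kappa\sigma\Sigma^{1/2}e^{H/2}g$. The computed and the exact release then differ in $L^2$ by at most $\beta R(n+\kappa d)\lesssim LR$. We absorb this difference into $z_j$. Over all scales, it adds $O(L^2R)\lesssim\kappa S$ to \eqref{eq:chain}.

\paragraph{The subspaces in Lemma~\ref{lm:split}.} For $g\sim N(0,I)$, the symmetric part of $\orc(Ag)g^T$ is an unbiased estimate of a subgradient of $f$ at $A$. Its squared Frobenius norm has expectation at most $d\rad(K)^2$. The feasible set has diameter at most $2\sqrt d$, and we can project onto it using an eigendecomposition. Let $r_0$ be the largest norm among the $2d$ points $\orc(\pm e_j)$, so that $\rad(K)/\sqrt d\le r_0\le\rad(K)$. Run $M$ steps of projected stochastic subgradient descent with step size $1/(r_0\sqrt M)$. By the standard analysis~\cite{NJLS09}, the expected value of $f$ at the average iterate exceeds the minimum by at most
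\[
\frac{1}{\sqrt M}\Bigl(2dr_0+\frac{d\rad(K)^2}{2r_0}\Bigr)\le\frac{3d^{3/2}\rad(K)}{\sqrt M}.
\]
For $M=9d^4$, this is at most $\rad(K)/\sqrt d$, as required.

\end{document}
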